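# Proving the Margin Bound for Quantum Neural Networks with Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Margins give a data-dependent account of generalization in quantum machine learning (QML). The margin bound of Hur and Park for multiclass quantum neural networks was obtained through Rademacher complexity, Maurey sparsification, complex matrix covering, and Dudley's entropy integral. In this work, we give a short proof that needs none of these tools. We add Gaussian noise to the measured observables, and then use only Hoeffding's lemma, the Gaussian tail bound, and the inequalities of Markov and Jensen. The argument proves a stronger statement, with explicit constants and without the factor for the number of qubits. It needs only a Frobenius distance bound on the circuit, and it treats pure and mixed states together.

## 1 Introduction

A quantum classifier is trained on finitely many labeled states and is then asked about states it has never seen. Explaining when it succeeds is a basic task of QML theory. One answer counts trainable gates (Caro et al., 2022). However, quantum neural networks (QNNs) can fit random labels (Gil-Fuster et al., 2024), so an informative guarantee must also take into account how the trained model fits its sample.

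Hur and Park (2025) gave such a guarantee in terms of margins. Their main theorem concerns an $n$-qubit QNN with measurement $\{E_j\}_{j=1}^k$, whose unitaries lie within $(2,1)$-distance $b$ of a reference unitary. With probability at least $1-\delta$ over $m$ samples, every hypothesis $h$ satisfies

$$
R(h)\le \hat R_\gamma(h)+\tilde O\left(\frac{nb}{\gamma}\sqrt{\frac{\sum_{j}\|E_j\|_\sigma^2}{m}}+\sqrt{\frac{\ln(1/\delta)}{m}}\right). \tag{1}
$$

Here $R$ is the true error, $\hat R_\gamma$ is the empirical margin loss, and $\tilde O$ hides logarithmic factors. Their proof follows Bartlett et al. (2017). It passes to the Rademacher complexity of a ramp loss, removes the measurement by a Lipschitz estimate, covers the matrices of output states using Maurey's lemma, and applies Dudley's integral. The later treatments of Hur (2026) and Ryu et al. (2026) keep this route. The latter states the bound with $\sqrt n$ in place of $n$.

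Two older ideas allow a shorter route. First, a QNN is a linear classifier on density matrices (Havlíček et al., 2019; Schuld and Killoran, 2019). Gyurik et al. (2023) used this view to control binary classifiers by the Frobenius norm of the observable. Second, margin bounds for linear classifiers can be proved by adding Gaussian noise to the weights. This PAC-Bayesian method is due to Langford and Shawe-Taylor (2002) and McAllester (2003), and was systematized by Biggs and Guedj (2022). Our probabilistic argument is an instance of their method, and we prove all that we need from it.

The closest use of this method in QML is by Rodriguez-Grasa et al. (2026). Following Neyshabur et al. (2018), they perturb the matrices of layered quantum channels and require the output to be stable on all inputs simultaneously. Their bounds contain a factor counting the nonzero entries of those matrices, which is absent from Equation (1). We perturb the observables instead, and need stability on only one input at a time.

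Our contributions are as follows:

- We give a self-contained proof of Equation (1) without symmetrization, contraction inequalities, covering numbers, or chaining. Two observations connect the classical method to this problem. A one-line identity bounds how far each observable moves. Classes whose observables barely move need no noise, which avoids any extra dependence on $k$.
- The same proof removes the factor $n$, weakens the $(2,1)$-norm hypothesis to a Frobenius-norm hypothesis, and covers mixed states with the same spectral norms.
- A small variation reduces the dependence on the number of classes for projective measurements from $\sqrt k$ to $\sqrt{\ln k}$.

## 2 Margin Bound by Gaussian Smoothing

### 2.1 Quantum Neural Networks as Multiclass Linear Classifiers

Let $N=2^n$ and $k\ge2$. Let $\mathcal D$ be a distribution on pairs $z=(\rho,y)$, where $\rho$ is an $N\times N$ density matrix and $y\in[k]$. Fix a positive operator-valued measurement (POVM), that is, matrices $E_j\succeq0$ with $\sum_{j=1}^kE_j=I$. A set $\mathbb U_{\rm QNN}$ of unitaries defines the hypothesis class

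$$
\mathcal H=\{h_U:U\in\mathbb U_{\rm QNN}\},\qquad h_U(\rho)_j=\operatorname{Tr}(U\rho U^\dagger E_j).
$$

The margin of a score vector $v\in\mathbb R^k$ is $\mathcal M(v,y)=v_y-\max_{j\ne y}v_j$. For an i.i.d. sample $S=\{z_i=(\rho_i,y_i)\}_{i=1}^m$, put

$$
R(h)=\Pr_{(\rho,y)\sim\mathcal D}\big[\mathcal M(h(\rho),y)\le0\big],\qquad
\hat R_\gamma(h)=\frac1m\sum_{i=1}^m\mathbf 1\big[\mathcal M(h(\rho_i),y_i)\le\gamma\big].
$$

Ties count as errors, so $R(h)$ bounds the misclassification probability under any tie-breaking rule.

We write $\|\cdot\|_\sigma$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|A\|_{2,1}$ is the sum of the Euclidean norms of the columns of $A$, so $\|A\|_F\le\|A\|_{2,1}$. The same inequality holds if rows are used instead.

The Hermitian $N\times N$ matrices form a real Euclidean space with inner product $\langle A,A'\rangle=\operatorname{Tr}(AA')$ and norm $\|\cdot\|_F$. Every state satisfies $\|\rho\|_F\le1$. Given a reference unitary $V$, we have

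$$
h_U(\rho)_j=h_V(\rho)_j+\langle W_j,\rho\rangle,\qquad W_j=W_j(U):=U^\dagger E_jU-V^\dagger E_jV. \tag{2}
$$

Thus each hypothesis is a fixed function plus a linear function of the state.

### 2.2 Dimension-Free Margin Bound

The derivation has three steps.

1. If $\|U-V\|_F\le b$, then the weights in Equation (2) satisfy $\|W_j\|_F\le b\|E_j\|_\sigma$.
2. Adding a standard Gaussian Hermitian matrix, scaled by $s$, to $W_j$ changes the score of a fixed state by a scalar Gaussian of variance at most $s^2$, whatever the dimension. When $s$ is somewhat smaller than $\gamma$, the margin absorbs this noise.
3. The generalization gap of the noisy classifier is controlled for all $U$ at once, because changing $U$ only translates the Gaussian.

The noise is a device of the proof, so the perturbed observables need not form a POVM. These steps give the following result.

**Theorem 2.1.** *Fix a POVM $\{E_j\}_{j=1}^k$ and a reference unitary $V$, and put $E=\big(\sum_j\|E_j\|_\sigma^2\big)^{1/2}$. Suppose that $\|U-V\|_F\le b$ for all $U\in\mathbb U_{\rm QNN}$. Let $\gamma>0$ and $0<\delta<1$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $h\in\mathcal H$ satisfies*

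$$
R(h)\le\hat R_\gamma(h)+\frac{4bE}{\gamma}\sqrt{\frac{\ln(16m)}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{3}
$$

The hypothesis holds whenever $\|U-V\|_{2,1}\le b$. Hence Theorem 2.1 implies Equation (1), and also its version with $\sqrt n$. The only factor left for $\tilde O$ to absorb is $\sqrt{\ln(16m)}$.

For projective measurements we have $E\le\sqrt k$, which recovers the corollary of Hur and Park. When there are many classes, the same argument gives more.

**Corollary 2.1.1.** *In the setting of Theorem 2.1, for any POVM, with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies*

$$
R(h)\le\hat R_\gamma(h)+\frac{6b}{\gamma}\sqrt{\frac{\ln(4km)}{m}}+\frac1m+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{4}
$$

This parallels the logarithmic dependence on $k$ known for classical multiclass linear classifiers (Lei et al., 2019).

Appendix A.1 contains the complete proof of the theorem. Appendix A.2 proves the corollary and recovers the separate mixed-state bound of Hur and Park.

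## 3 Discussion

The covering proof works with state vectors. In those coordinates the measurement is nonlinear, and one approximates whole output vectors in $\mathbb C^N$ at every scale. With density matrices, the measurement becomes part of a linear weight. It then suffices to control $k$ scalar scores at the single scale $\gamma/4$. This change shortens the proof and also removes the factor $n$.

Some questions remain. The radius $b$ can be as large as $2\sqrt N$, so Equation (3), like Equation (1), is informative only for suitably restricted circuit families. It would be useful to measure the displacement of the circuit only on the states that the data occupy. We also do not know whether the factor $\sqrt{\ln(16m)}$ is necessary under the hypotheses of Theorem 2.1.

## A Appendix

### A.1 Derivation of the Margin Bound

Besides the inequalities of Markov and Jensen, we use two facts about real random variables:

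- If $X\in[0,1]$, then $\mathbb E\,e^{t(\mathbb EX-X)}\le e^{t^2/8}$ for all real $t$ (Hoeffding, 1963).
- If $X$ is a centered Gaussian of variance at most $s^2$, then $\Pr[|X|>t]\le2e^{-t^2/(2s^2)}$ for all $t>0$.

We begin with two lemmas. The first bounds the weights in Equation (2).

**Lemma A.1 (Displacement of an observable).** *For all unitaries $U$ and $V$, we have $\|W_j\|_F\le\|E_j\|_\sigma\|U-V\|_F$.*

*Proof.* Since $E_j\succeq0$, the matrix $F=E_j-\frac12\|E_j\|_\sigma I$ has spectral norm at most $\frac12\|E_j\|_\sigma$. Since $U^\dagger U=V^\dagger V$,

$$
W_j=U^\dagger FU-V^\dagger FV=(U-V)^\dagger FU+V^\dagger F(U-V).
$$

Each of the last two terms has Frobenius norm at most $\|F\|_\sigma\|U-V\|_F$. ∎

The second lemma is the Gaussian case of the standard PAC-Bayes inequality (McAllester, 1999; Catoni, 2007). In this case its proof is a change of variables.

**Lemma A.2 (Gaussian shift).** *Let $G$ be a standard Gaussian vector, independent of $S$, in a finite-dimensional real Euclidean space $\mathcal W$. Let $\ell(w,z)\in[0,1]$ be a fixed measurable function, and put*

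$$
\Delta(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)-\frac1m\sum_{i=1}^m\ell(w,z_i),\qquad w\in\mathcal W.
$$

*Fix $r\ge0$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$, every $w$ with $\|w\|\le r$ satisfies*

$$
\mathbb E_G\,\Delta(w+G)\le\sqrt{\frac{r^2/2+\ln(1/\delta)}{2m}}.
$$

*Proof.* Put $K=r^2/2+\ln(1/\delta)$ and $\lambda=\sqrt{8mK}$. For each fixed $x\in\mathcal W$, Hoeffding's lemma and independence give $\mathbb E_S\,e^{\lambda\Delta(x)}\le e^{\lambda^2/(8m)}=e^K$. Average over $x=G$, exchange the expectations, and apply Markov's inequality. With probability at least $1-\delta$ over $S$,

$$
\mathbb E_G\,e^{\lambda\Delta(G)}\le e^K/\delta.
$$

This event does not involve $w$. For any $w$ with $\|w\|\le r$, translating the Gaussian integral by $w$ and applying Jensen's inequality gives

$$
\mathbb E_G\,e^{\lambda\Delta(G)}
=\mathbb E_G\,e^{\lambda\Delta(w+G)-\langle w,G\rangle-\|w\|^2/2}
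\ge e^{\lambda\,\mathbb E_G\Delta(w+G)-r^2/2}.
$$

On the event above, we therefore have $\mathbb E_G\Delta(w+G)\le2K/\lambda=\sqrt{K/(2m)}$. ∎

**Proof of Theorem 2.1.** Put

$$
a_j=b\|E_j\|_\sigma,\qquad B=\frac1\gamma\Big(\sum_ja_j^2\Big)^{1/2},\qquad L=\ln(16m),\qquad s=\frac{\gamma}{\sqrt{32L}}.
$$

Then $B=bE/\gamma$, and Lemma A.1 gives $\|W_j(U)\|_F\le a_j$ for all $U\in\mathbb U_{\rm QNN}$. We may assume $B\le\sqrt m/4$, since otherwise the right side of Equation (3) exceeds $1$.

*The noisy classifier.* Only the classes in $J=\{j:a_j>\gamma/4\}$ receive noise. The definition of $B$ gives $|J|\le16B^2$. Let $\mathcal W$ be the space of $k$-tuples $w=(w_1,\dots,w_k)$ of Hermitian matrices with $w_j=0$ for $j\notin J$, normed by $\|w\|^2=\sum_j\|w_j\|_F^2$. Let $G$ be a standard Gaussian vector in $\mathcal W$. Define

$$
f_w(\rho)_j=h_V(\rho)_j+s\langle w_j,\rho\rangle,\qquad
\ell(w,(\rho,y))=\mathbf 1\big[\mathcal M(f_w(\rho),y)\le\gamma/2\big].
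$$

None of these objects depends on $U$ or $S$. Apply Lemma A.2 with $r=\gamma B/s=B\sqrt{32L}$, and fix a sample for which its conclusion holds.

*Comparison with the QNN.* Take any $U\in\mathbb U_{\rm QNN}$. Set $w_j=W_j(U)/s$ for $j\in J$ and $w_j=0$ otherwise, so that $\|w\|\le r$. For any fixed $z=(\rho,y)$, Equation (2) gives

$$
f_{w+G}(\rho)_j-h_U(\rho)_j=
\begin{cases}
s\langle G_j,\rho\rangle, & j\in J,\\
-\langle W_j,\rho\rangle, & j\notin J.
\end{cases}
$$

Recall that $\|\rho\|_F\le1$. For $j\notin J$, the difference is at most $a_j\le\gamma/4$ in absolute value. For $j\in J$, it is a centered Gaussian of variance at most $s^2$, so its absolute value exceeds $\gamma/4$ with probability at most $2e^{-L}$. Hence all $k$ scores agree to within $\gamma/4$, except with probability at most

$$
\eta:=2|J|e^{-L}\le 2B^2/m.
$$

When the scores agree in this way, the two margins differ by at most $\gamma/2$. We obtain the usual two-sided comparison of margin losses (Schapire et al., 1998):

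$$
\mathbf 1\big[\mathcal M(h_U(\rho),y)\le0\big]-\eta
\;\le\;\mathbb E_G\,\ell(w+G,z)\;\le\;
\mathbf 1\big[\mathcal M(h_U(\rho),y)\le\gamma\big]+\eta.
$$

*Averaging.* Average the left inequality over $z\sim\mathcal D$ and the right inequality over $z\in S$. Together with Lemma A.2, this gives

$$
R(h_U)-\hat R_\gamma(h_U)\le2\eta+\mathbb E_G\,\Delta(w+G)
\le2\eta+\frac{r}{2\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{5}
$$

Here $2\eta\le4B^2/m\le B/\sqrt m$ and $r/(2\sqrt m)=B\sqrt{8L/m}$. Since $L\ge1$ and $1+\sqrt8<4$, these two terms sum to at most $4B\sqrt{L/m}$. This proves Equation (3). ∎

The restriction to $J$ is what keeps $\ln k$ out of the bound. If $k-1$ competing classes were tied on a pure state and all received independent noise, the largest of their scores would rise by an amount of order $s\sqrt{\ln k}$. With the restriction, at most $16B^2\le m$ classes receive noise, however large $k$ is.

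### A.2 Many Classes and Vectorized Mixed States

**Proof of Corollary 2.1.1.** The identity $W_j=(U-V)^\dagger E_jU+V^\dagger E_j(U-V)$ gives $\|W_j\|_F\le2\|E_j(U-V)\|_F$. Since $\sum_jE_j^2\preceq\sum_jE_j=I$,

$$
\sum_j\|W_j\|_F^2\le4\operatorname{Tr}\Big((U-V)^\dagger\Big(\sum_jE_j^2\Big)(U-V)\Big)\le4b^2.
$$

Repeat the derivation of Equation (5) with

$$
J=[k],\qquad L=\ln(4km),\qquad s=\gamma/\sqrt{32L},\qquad r=2b/s.
$$

The preceding estimate ensures $\|w\|\le r$, and there are no classes outside $J$. Now $2\eta=4ke^{-L}=1/m$ and $r/(2\sqrt m)=(b/\gamma)\sqrt{32L/m}$. Equation (4) follows because $\sqrt{32}<6$. ∎

Theorem 2.1 already applies to mixed states. For such states, Hur and Park give a different variant, in which the distance bound is placed on $U\otimes\bar U$ and the POVM elements are measured in Frobenius norm. This variant also follows from our proof.

Suppose that $\|U\otimes\bar U-V\otimes\bar V\|_{2,1}\le b$ for all $U\in\mathbb U_{\rm QNN}$. Vectorizing by rows gives

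$$
\operatorname{vec}(W_j)=(U\otimes\bar U-V\otimes\bar V)^\dagger\operatorname{vec}(E_j).
$$

Since $\|\cdot\|_\sigma\le\|\cdot\|_{2,1}$, we get $\|W_j\|_F\le b\|E_j\|_F$. The proof of Theorem 2.1 used the distance bound only through $\|W_j\|_F\le a_j$. Taking $a_j=b\|E_j\|_F$ therefore proves Equation (3) with $E=\big(\sum_j\|E_j\|_F^2\big)^{1/2}$.
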